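\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{remark}{\bf Remark}

\newcommand{\mbf}{\mathbf}
\newcommand{\mbR}{\mathbb R}
\newcommand{\mcV}{\mathcal V}
\newcommand{\gmin}{\mathbf g_{\min}}
\newcommand{\gs}{\mathbf g^\ast}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\title{\LARGE \bf A short proof of closeness for regularized data-driven control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
We give a short proof of the closeness theorem of Alexandru, Tsiamis and Pappas. To run a data-driven LQR controller on encrypted data, they replace its equality constraints by a quadratic penalty with weight $\lambda$ and add a two-norm regularizer with weight $\lambda_g$. Their theorem says that, if the original problem is feasible, the new solution tends to its minimum norm solution as $\lambda\to\infty$ and $\lambda_g\to0^+$, at arbitrary relative speeds. First, we observe that both solutions lie in a fixed subspace on which the new objective is uniformly strongly convex for $\lambda\geq1$. Second, we shift the minimum norm solution by $O(1/\lambda)$ to a point where the gradient of that objective is small. These two facts prove the theorem for data matrices of any rank, with no matrix factorization or inversion formula. They also bound the error by $O(\lambda_g+1/\lambda)$, an order that cannot be improved in general.
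\end{abstract}

\section{Introduction}
\label{sec:introduction}

In the behavioral approach to control, recorded trajectories of a linear system take the place of a model~\cite{Willems2005}. A finite horizon LQR problem then becomes a least-squares problem with equality constraints, whose unknown $\mbf g$ lists the coefficients of a combination of the recorded trajectories~\cite{Coulson2019}. When the problem is outsourced under homomorphic encryption, rounding errors and noise can make the constraints inconsistent, and only simple arithmetic is affordable. Alexandru, Tsiamis and Pappas~\cite{Alexandru2020} therefore penalize the constraints and regularize $\mbf g$, so that the control input is obtained from one positive definite linear system.

This substitution is justified by their closeness theorem~\cite[Thm.~1]{Alexandru2020}: as the penalty grows and the regularization vanishes, the approximate solution converges to the minimum norm solution of the original problem, which is taken to be feasible. The data matrices are typically rank-deficient. Hence, some eigenvalues of the linear system go to zero while others go to infinity, and the theorem imposes no relation between the two speeds. In this note, we show that evaluating one gradient is enough to handle both limits.

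\subsection{Related work}

The closest work is~\cite[App.~A]{Alexandru2020}, which contains the only earlier proof of this theorem that we know. It has four lemmas. The original solution set is parametrized through Lagrange multipliers and a Singular Value Decomposition (SVD). The Woodbury identity then places the approximate solution within $O(1/\lambda)$ of an intermediate point, uniformly for small $\lambda_g$. Finally, two further inversion identities and the limit formula for the pseudo-inverse show that the intermediate point converges. No rate in $\lambda_g$ is stated.

Other results in data-driven control treat one parameter at a time. For a related soft-constrained scheme, \cite[Prop.~3]{Zhang2026} sends the penalties to infinity by a compactness argument. There, $\lambda_g$ is fixed, and the bound on $\mbf g$ that provides compactness degenerates as $\lambda_g\to0^+$. In~\cite{Sasfi2026}, the effect of regularization and noise on the predicted trajectory is bounded, relative to a problem that keeps the same penalty.

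The ingredients of our argument are classical. In numerical linear algebra, penalizing the constraints is called the method of weighting. It has been analyzed through the generalized SVD~\cite{VanLoan1985} and the QR decomposition~\cite{Stewart1997}, and constrained least-squares solutions can be expressed by weighted pseudo-inverses~\cite{Elden1982}. Our shifted point is modeled on the first-order expansion of a penalized solution in $1/\lambda$, which is familiar from the theory of penalty methods~\cite{Fiacco1968,Polyak1971}. Restricting a regularized least-squares problem to the row space of its data is also standard, and~\cite[Thm.~1]{Zhang2022} uses it to reduce the dimension of data-driven controllers. What we add is the combination of these two devices into a direct proof of the joint limit.

\subsection{Contributions}

We address only the closeness theorem of~\cite{Alexandru2020}, which is independent of the privacy results in that paper. For a feasible behavioral problem with positive semidefinite costs and data matrices of any rank, we do the following:
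\begin{itemize}
  \item Prove the theorem using an orthogonal projection, first-order optimality and the Cauchy--Schwarz inequality. We need no formula for either solution, no intermediate problem and no subsequences.
  \item Obtain from the same lines the error bound $O(\lambda_g+1/\lambda)$ for $\lambda\geq1$, and exhibit a system that attains this order.
  \item Extend the bound to unequal penalties on the past inputs and outputs.
\end{itemize}
For equal penalties, we also identify the limit when feasibility fails.

\subsection{Notation}

We write $\nrm{\mbf x}$ for the Euclidean norm and $\nrm{\mbf x}^2_{\mbf W}:=\mbf x^\intercal\mbf W\mbf x$ for a symmetric positive semidefinite matrix $\mbf W\succeq\mbf 0$. The orthogonal complement of a subspace $\mathcal S$ is $\mathcal S^\perp$. All projections are orthogonal.

\section{Problem formulation}
\label{sec:formulation}

We keep the setting of~\cite{Alexandru2020}. The recorded inputs and outputs of a linear system of order $n$ are arranged in block-Hankel matrices with $M+N$ block rows and $S$ columns. The first $M$ block rows form the past data $\mbf U^p,\mbf Y^p$, and the last $N$ form the future data $\mbf U^f,\mbf Y^f$. At a fixed time $t$, the vectors $\bar{\mbf u}_t,\bar{\mbf y}_t$ hold the latest $M$ inputs and outputs, $\mbf r_t$ is the reference over the horizon, and $\mbf Q,\mbf R\succeq\mbf 0$ are the cost matrices over the horizon. We group these quantities as:
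\begin{equation}\label{eq:data}
\mbf P:=\begin{bmatrix}\mbf U^p\\ \mbf Y^p\end{bmatrix},\qquad
\mbf d:=\begin{bmatrix}\bar{\mbf u}_t\\ \bar{\mbf y}_t\end{bmatrix},\qquad
\mbf F:=\begin{bmatrix}\mbf R^{1/2}\mbf U^f\\ \mbf Q^{1/2}\mbf Y^f\end{bmatrix},\qquad
\mbf b:=\begin{bmatrix}\mbf 0\\ \mbf Q^{1/2}\mbf r_t\end{bmatrix},
\end{equation}
so that $\nrm{\mbf F\mbf g-\mbf b}^2=\nrm{\mbf Y^f\mbf g-\mbf r_t}_{\mbf Q}^2+\nrm{\mbf U^f\mbf g}_{\mbf R}^2$.

\noindent\textbf{Original problem. }
With the future trajectory written as $\mbf u=\mbf U^f\mbf g$ and $\mbf y=\mbf Y^f\mbf g$, the behavioral problem~\cite[Eq.~(5)]{Alexandru2020} reads:
\begin{equation}\label{eq:original}
\min_{\mbf g\in\mbR^S}~\tfrac12\nrm{\mbf F\mbf g-\mbf b}^2\qquad s.t.\quad \mbf P\mbf g=\mbf d.
\end{equation}

\begin{assumption}[Feasibility]\label{assum:feasible}
The equation $\mbf P\mbf g=\mbf d$ has a solution.
\end{assumption}

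This assumption is implicit in~\cite[Thm.~1]{Alexandru2020}, which refers to a solution of~\eqref{eq:original}. It holds for noiseless trajectories of a controllable system when the recorded input is persistently exciting of order $M+N+n$~\cite{Willems2005}. We use no other property of the data.

The matrix $\mbf F$ maps the feasible set onto an affine subspace, which has a unique point nearest to $\mbf b$. The solutions of~\eqref{eq:original} are the feasible vectors mapped to that point. They form a nonempty affine subspace, whose unique element of minimum norm we denote by $\gmin$.

\noindent\textbf{Approximate problem. }
For equal penalties $\lambda_u=\lambda_y=\lambda>0$ on the past inputs and outputs, and for $\lambda_g>0$, the approximation~\cite[Eq.~(6)]{Alexandru2020} reads:
\begin{equation}\label{eq:approximate}
\min_{\mbf g\in\mbR^S}~J(\mbf g):=\tfrac12\left(\nrm{\mbf F\mbf g-\mbf b}^2+\lambda\nrm{\mbf P\mbf g-\mbf d}^2+\lambda_g\nrm{\mbf g}^2\right).
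\end{equation}
As $J$ is a strongly convex quadratic, it has a unique minimizer $\gs$, and $\nabla J(\gs)=\mbf 0$.

\section{Closeness of the two solutions}
\label{sec:closeness}

We rely on the fact that a point where a strongly convex function has a small gradient is near the minimizer. Two obstacles prevent us from applying it directly to $J$ and $\gmin$. First, the curvature of $J$ can be as small as $\lambda_g$. This only happens along the common kernel of $\mbf F$ and $\mbf P$, where neither solution has a component. Second, $\nabla J(\gmin)$ need not tend to zero. A shift of order $1/\lambda$ fixes this, because the penalty multiplies the shift by $\lambda$ and can thus cancel the gradient of the cost.

\begin{theorem}\label{thm:closeness}
Let Assumption~\ref{assum:feasible} hold. Let $\gmin$ be the minimum norm solution of~\eqref{eq:original} and $\gs$ the solution of~\eqref{eq:approximate}. There is a constant $K$, depending only on the data~\eqref{eq:data}, such that for all $\lambda\geq1$ and $\lambda_g>0$:
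\begin{equation}\label{eq:rate}
\nrm{\gmin-\gs}\leq K\left(\lambda_g+\lambda^{-1}\right).
\end{equation}
In particular, $\nrm{\gmin-\gs}\to0$ as $(\lambda_g,\lambda)\to(0,\infty)$ in any manner with $\lambda_g,\lambda>0$.
\end{theorem}

The last sentence is~\cite[Thm.~1]{Alexandru2020}.

\begin{proof}
\textbf{Step a). }
Let $\mcV:=(\ker\mbf F\cap\ker\mbf P)^\perp$. Projecting a vector $\mbf g$ onto $\mcV$ leaves $\mbf F\mbf g$ and $\mbf P\mbf g$ unchanged, and strictly decreases $\nrm{\mbf g}$ unless $\mbf g\in\mcV$. Hence, $\gmin,\gs\in\mcV$. No nonzero vector of $\mcV$ is in both kernels and the dimension is finite, so there is $c>0$, depending only on $\mbf F$ and $\mbf P$, with:
\begin{equation}\label{eq:coercive}
c\nrm{\mbf x}^2\leq\nrm{\mbf F\mbf x}^2+\nrm{\mbf P\mbf x}^2\qquad\text{for all }\mbf x\in\mcV.
\end{equation}

\textbf{Step b). }
Since $\gmin$ solves~\eqref{eq:original}, the gradient of the cost at $\gmin$ lies in $(\ker\mbf P)^\perp=\mathrm{Range}(\mbf P^\intercal\mbf P)$. Thus, some $\mbf v$, independent of $\lambda$ and $\lambda_g$, satisfies:
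\begin{equation}\label{eq:multiplier}
\mbf F^\intercal(\mbf F\gmin-\mbf b)+\mbf P^\intercal\mbf P\mbf v=\mbf 0.
\end{equation}
By projecting, we may take $\mbf v\in\mcV$. Define $\mbf z:=\gmin+\lambda^{-1}\mbf v$. Then $\lambda(\mbf P\mbf z-\mbf d)=\mbf P\mbf v$, and~\eqref{eq:multiplier} gives:
\begin{equation}\label{eq:gradient}
\nabla J(\mbf z)=\mbf F^\intercal(\mbf F\mbf z-\mbf b)+\mbf P^\intercal\mbf P\mbf v+\lambda_g\mbf z=\lambda^{-1}\mbf F^\intercal\mbf F\mbf v+\lambda_g\mbf z.
\end{equation}

\textbf{Step c). }
The vector $\mbf e:=\mbf z-\gs$ lies in $\mcV$. Using~\eqref{eq:coercive}, $\lambda\geq1$ and $\nabla J(\gs)=\mbf 0$:
\begin{equation}\label{eq:energy}
c\nrm{\mbf e}^2\leq\nrm{\mbf F\mbf e}^2+\lambda\nrm{\mbf P\mbf e}^2+\lambda_g\nrm{\mbf e}^2=\mbf e^\intercal\big(\nabla J(\mbf z)-\nabla J(\gs)\big)\leq\nrm{\mbf e}\,\nrm{\nabla J(\mbf z)}.
\end{equation}
So $\nrm{\mbf e}\leq\nrm{\nabla J(\mbf z)}/c$. Since $\gmin-\gs=\mbf e-\lambda^{-1}\mbf v$ and $\nrm{\mbf z}\leq\nrm{\gmin}+\nrm{\mbf v}$, equation~\eqref{eq:gradient} yields:
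\begin{equation}\label{eq:explicit}
\nrm{\gmin-\gs}\leq\frac1\lambda\left(\nrm{\mbf v}+\frac{\nrm{\mbf F^\intercal\mbf F\mbf v}}{c}\right)+\lambda_g\,\frac{\nrm{\gmin}+\nrm{\mbf v}}{c},
\end{equation}
which implies~\eqref{eq:rate}.
\end{proof}

\begin{remark}\label{rem:tight}
Neither term in~\eqref{eq:rate} can be replaced by one of smaller order in general. Appendix~\ref{app:tight} gives a scalar system with persistently exciting data for which $\nrm{\gmin-\gs}\geq(\lambda_g+\lambda^{-1})/9$ whenever $0<\lambda_g\leq1\leq\lambda$.
\end{remark}

\section{Extensions}
\label{sec:extensions}

The argument adapts to two variants of the problem. Neither is needed for Theorem~\ref{thm:closeness}.

\subsection{Unequal penalties}

Keep Assumption~\ref{assum:feasible}, and penalize the past inputs and outputs with different weights $\lambda_u,\lambda_y\geq1$. We claim that~\eqref{eq:rate} holds with $\lambda:=\min(\lambda_u,\lambda_y)$ and a constant that still depends only on the data.

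The penalty term is now $\lambda\nrm{\mbf P\mbf g-\mbf d}_{\mbf W}^2$, where $\mbf W:=\lambda^{-1}\operatorname{blockdiag}(\lambda_u\mbf I,\lambda_y\mbf I)\succeq\mbf I$. Step a) is unchanged. The symmetric matrix $\mbf P^\intercal\mbf W\mbf P$ has kernel $\ker\mbf P$, so it maps $(\ker\mbf P)^\perp$ onto itself. In Step b), we can therefore choose $\mbf v\in(\ker\mbf P)^\perp\subseteq\mcV$ with $\mbf P^\intercal\mbf W\mbf P\mbf v=\mbf w:=\mbf F^\intercal(\mbf b-\mbf F\gmin)$. The gradient at $\mbf z$ is again the right-hand side of~\eqref{eq:gradient}, and~\eqref{eq:energy} holds with $\nrm{\mbf P\mbf e}_{\mbf W}$ in place of $\nrm{\mbf P\mbf e}$. This gives~\eqref{eq:explicit}. It remains to bound $\mbf v$ independently of $\mbf W$. Take $c'>0$ such that $c'\nrm{\mbf x}^2\leq\nrm{\mbf P\mbf x}^2$ on $(\ker\mbf P)^\perp$. Then:
\[
c'\nrm{\mbf v}^2\leq\nrm{\mbf P\mbf v}_{\mbf W}^2=\mbf v^\intercal\mbf w\leq\nrm{\mbf v}\,\nrm{\mbf w},
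\]
so $\nrm{\mbf v}\leq\nrm{\mbf w}/c'$, and the claim follows.

\subsection{Inconsistent measurements}

Return to equal penalties, and suppose that noise invalidates Assumption~\ref{assum:feasible}. Let $\hat{\mbf d}$ be the projection of $\mbf d$ onto $\mathrm{Range}(\mbf P)$. Since $\nrm{\mbf P\mbf g-\mbf d}^2=\nrm{\mbf P\mbf g-\hat{\mbf d}}^2+\nrm{\hat{\mbf d}-\mbf d}^2$, replacing $\mbf d$ by $\hat{\mbf d}$ does not change $\gs$. Hence, Theorem~\ref{thm:closeness} applies, with $\gmin$ the minimum norm solution of~\eqref{eq:original} under the feasible constraint $\mbf P\mbf g=\hat{\mbf d}$.

\section{Conclusions and future work}
\label{sec:conclusions}

We derived the closeness theorem of~\cite{Alexandru2020}, together with a rate of optimal order, from one gradient evaluation on the row space of the weighted data. The bound concerns one time step and fixed data. Its constant involves $1/c$, which is large when noise creates small nonzero singular values. Natural next steps are to seek estimates that remain useful in that regime, and to follow the error through the closed loop as new samples are appended.

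\appendices
\section{Tightness of the rate}
\label{app:tight}

We verify Remark~\ref{rem:tight}. Take the system $x_{k+1}=u_k$, $y_k=x_k$, with $x_0=0$, $M=1$ and $N=2$. Record the input $(0,0,0,1,0,0,0)$, which produces the output $(0,0,0,0,1,0,0)$. The Hankel matrix of this input with four rows is a permutation matrix, so the input is persistently exciting of order $M+N+n=4$. Here $S=5$, and for $\mbf g=(g_0,\ldots,g_4)$:
\[
\mbf U^p\mbf g=g_3,\qquad \mbf Y^p\mbf g=g_4,\qquad \mbf U^f\mbf g=(g_2,g_1),\qquad \mbf Y^f\mbf g=(g_3,g_2).
\]
Choose $\mbf Q=\mbf R=\mbf I$, $\mbf r_t=(1,1)$ and $\mbf d=\mbf 0$. The constraint becomes $g_3=g_4=0$, and $\nrm{\mbf F\mbf g-\mbf b}^2=g_1^2+g_2^2+(g_2-1)^2+(g_3-1)^2$. Both problems separate by coordinate, and their solutions are:
\[
\gmin=\left(0,\,0,\,\frac12,\,0,\,0\right),\qquad
\gs=\left(0,\,0,\,\frac1{2+\lambda_g},\,\frac1{1+\lambda+\lambda_g},\,0\right).
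\]
For $0<\lambda_g\leq1\leq\lambda$, the coordinate $g_2$ gives $6\nrm{\gmin-\gs}\geq\lambda_g$, and the coordinate $g_3$ gives $3\nrm{\gmin-\gs}\geq\lambda^{-1}$. Adding the two inequalities proves the remark.\hfill$\qedsymbol$

\end{document}
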